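# When Longer Dependencies Make Ranking Easier

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ranking bandit of Shidani, Deligiannidis and Doucet, the reward at each of $L$ positions depends on a weighted window of $S$ items. Their regret bound is $\tilde O(dL\sqrt T)$ for every choice of weights. We ask how the weights affect the minimax regret. For linear rewards, we bound it from above and below by a single index of the weight matrix, defined by scaling its rows and columns. With equal weights and horizons beyond a polynomial in $dL$, the minimax regret is $\Theta\big(dL\sqrt{T\min\{1,(\log T)/S\}}\big)$, so a long window makes the problem easier. For nonnegative decreasing weights $w$, it is $\tilde\Theta(dL\sqrt T\,\|w\|_2/\|w\|_1)$. Changing the signs of the weights can remove the gain. In dimension one, a mildly nonlinear link can also remove it.

## 1 Introduction

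In a ranking bandit, the learner repeatedly displays a list of items and receives feedback at each position. The response to an item may depend on what appears above it. Shidani, Deligiannidis and Doucet (2022) model this by giving each position its own unknown $d$-dimensional parameter, which acts on a known weighted sum of the current and preceding item vectors. Their Theorems 1 and 4 give regret $\tilde O(dL\sqrt T)$, once the dimension inside the confidence radius is counted. The weights enter only through logarithms. This leaves open whether dependencies change the statistical difficulty of ranking.

For a single position, Wang (2026) and Gopalan (2027) obtain the optimal rate $O(d\sqrt T)$. Wagenmaker, Katz-Samuels and Jamieson (2021) minimize regret through experimental designs based on Gaussian width. Related dependencies occur in bandits with interference. Xu, Lu and Song (2024) use a known weight matrix with parameters shared by all units. Wang, Bastani, Bastani and Ren (2026) give bounds in terms of the support of an unknown effect matrix. To our knowledge, no earlier result determines how known weights affect the minimax rate when every position has its own parameter.

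### 1.1 Our Contribution

We introduce an index of the weight matrix and prove upper and lower regret bounds in terms of it. We then evaluate it for several families of weights. For example, suppose that each position responds to the sum of all items up to that position. At polynomial horizons, the optimal dependence on the list length then falls from $L$ to $\sqrt L$, with an unavoidable factor $\sqrt{\log T}$. The upper bound holds for every finite catalog, and the $L$ parameters may be unrelated.

Several tools come from earlier work. Our design objective is a penalized form of the criterion of Wagenmaker et al. Gaussian smoothing of support functions is used by Abernethy et al. (2014). The reflection and Gaussian comparison steps that connect successive phases appear in Gopalan (2027). Gangrade and Saligrama (2025) couple random perturbations to increase the probability of optimism. Our main new step chooses the most informative coupling across positions and turns its semidefinite dual into a matrix scaling. The same class of scalings produces hard instances.

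## 2 Notation and Setting

We identify items with vectors in a finite catalog $\mathcal V\subset\mathbb R^d$. An action is a list $a=(a^1,\dots,a^L)\in\mathcal V^L$. As in the layered graph of Shidani et al., items may repeat. In round $t$, the learner chooses $a_t$ and observes
$$r_t^l=f\big(\langle\theta^l,x^l(a_t)\rangle\big)+\eta_t^l,\qquad x^l(a)=\sum_jW_{lj}a^j,\qquad l\in[L].$$
The noise variables are independent, centered and $1$-subgaussian. The link $f$ is the identity except in Theorem 4.

The known matrix $W\in\mathbb R^{L\times L}$ is lower triangular with unit diagonal. It has *window* $S\le L$ if $W_{lj}=0$ whenever $l-j\ge S$. It has *weights* $w=(w_0,\dots,w_{L-1})$ if $W_{lj}=w_{l-j}$ for $j\le l$. *Equal weights* means $w_i=\mathbf 1\{i<S\}$.

**Assumption 1.** Every $v\in\mathcal V$ and every $\theta^l$ has Euclidean norm at most one.

Write $\psi=W^\top\theta$ for the vector with blocks $\psi_j=\sum_lW_{lj}\theta^l$. With the identity link, the total mean reward of $a$ is $\langle\psi,a\rangle$. Define
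$$h(\psi)=\max_{a\in\mathcal V^L}\langle\psi,a\rangle,\qquad \Delta_\psi(a)=h(\psi)-\langle\psi,a\rangle,\qquad \mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_\psi(a_t).$$
The minimax regret under Assumption 1 is
$$\mathcal R_T^*=\sup_{\mathcal V}\ \inf_{\text{learner}}\ \sup_{\theta,\text{ noise}}\mathcal R_T.$$

We set $N=dL\max_{l,j}|W_{lj}|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive universal constants.

## 3 The Scaling-Based Approach for Ranking

**Definition 1.** Let $\kappa\ge1$. A *scaling* of $W$ is a block matrix $B=(W_{lj}P_lQ_j)_{l,j}$, where $P_l,Q_j\in\mathbb R^{d\times d}$ have operator norm at most $\kappa$. Denote its $l$-th block row by $B_l$. The *dependency index* is
$$\rho_d(W,\kappa)=\max\Big\{\sum_{l=1}^L\|B_l\|_*:\ B\text{ is a scaling of }W,\ \|B\|\le1\Big\}.$$

The index is nondecreasing in $\kappa$. Using multiples of the identity for the lower bounds and $\operatorname{rank}B_l\le d$ for the upper bound gives
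$$d\le d\rho_1\le\rho_d\le dL.$$

**Interpretation.** The matrix $P_l$ describes the uncertain directions of $\theta^l$, and $Q_j$ describes the cheap changes of item at position $j$. The nuclear norms measure how much must be learned. The operator norm measures how much one coordinated change of the list can reveal.

**Why a window can help.** Under equal weights, moving all items in the same direction moves a typical feature $x^l$ by $S$ times as much. This multiplies information by $S^2$. Choosing an item requires a sum of $S$ parameter estimates, but their errors are independent, so this multiplies variance by only $S$. The next lemma quantifies the remaining gain.

**Lemma 1.** Let $\kappa\ge2$ and $\Lambda=\log(1+L^2\kappa^4)$.

(a) If $W$ has window $S$, then $\rho_d\ge dL/\sqrt S$.

(b) For equal weights,
$$c\,dL\sqrt{\min\{1,(\log\kappa)/S\}}\le\rho_d\le4dL\sqrt{\Lambda/S}.$$

(c) For weights $1=w_0\ge w_1\ge\dots\ge w_{L-1}\ge0$,
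$$\frac{dL}{2}\frac{\|w\|_2}{\|w\|_1}\le\rho_d\le C\Lambda^4\,dL\frac{\|w\|_2}{\|w\|_1}.$$

(d) If $S$ is a power of two, some weights with $|w_i|=\mathbf 1\{i<S\}$ have $\rho_d\ge dL/3$.

Appendix A contains the proof.

## 4 Ranking Design Algorithm

The algorithm works in phases and chooses a distribution over whole lists in each phase. For a distribution $\pi$ and a sample size $n$, let
$$M_l(\pi)=\mathbb E_{a\sim\pi}\big[x^l(a)x^l(a)^\top\big],\qquad \Sigma_l=\big(I/L+nM_l(\pi)\big)^{-1}.$$
Take independent $\xi^l\sim\mathcal N(0,\Sigma_l)$ and put $\zeta=W^\top\xi$. Writing $\Delta_\psi(\pi)$ for the mean gap under $\pi$, define
$$J_{\psi,n}(\pi)=\Delta_\psi(\pi)+\big[\mathbb Eh(\psi+\zeta)-h(\psi)\big].$$
Both terms are nonnegative. The first is the cost of playing $\pi$, and the second measures the uncertainty that remains afterwards.

**Lemma 2.** For every $\psi\in(\mathbb R^d)^L$ and $n\ge1$,
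$$\min_\pi J_{\psi,n}(\pi)\le\frac{3\rho_d(W,2N^2n)}{\sqrt n}.$$
Some minimizer is supported on at most $3d^2L$ lists.

> **Algorithm 1: RankDesign**
>
> **Input:** $\mathcal V$ and $W$. Set $\hat\psi_0=0$. For $k=0,1,\dots$:
>
> 1. Choose a minimizer $\pi_k$ of $J_{\hat\psi_k/56,\,2^k}$ supported on at most $3d^2L$ lists.
> 2. Play each list $a$ exactly $\lceil2^k\pi_k(a)\rceil$ times.
> 3. Using only this phase, compute $V_l=I/L+\sum_tx^l(a_t)x^l(a_t)^\top$ and $\hat\theta^l=V_l^{-1}\sum_tx^l(a_t)r_t^l$.
> 4. Set $\hat\psi_{k+1}=W^\top\hat\theta$.

**Theorem 1.** Under Assumption 1, for every $W$ and $T$, RankDesign satisfies
$$\mathcal R_T\le C\rho_d(W,2N^2T)\sqrt T+CN^3\log(2T).$$

Both results are proved in Appendix B.

## 5 Lower Bounds and Minimax Rates

Every scaling in Definition 1 can be realized by a ranking problem, using two extra coordinates.

**Theorem 2.** Let $d\ge3$, $\kappa\ge1$ and $T\ge\kappa^8(2N)^{22}$. For every $W$,
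$$\mathcal R_T^*\ge\tfrac1{64}\,\rho_{d-2}(W,\kappa)\sqrt T.$$
The hard instances have standard Gaussian noise and all mean rewards in $[-1,1]$.

Together, the two theorems give the following rates.

**Theorem 3.** Let $d\ge3$ and $T\ge(2N)^{44}$. For every $W$,
$$c\,\rho_{d-2}(W,T^{1/16})\sqrt T\le\mathcal R_T^*\le C\rho_d(W,T^2)\sqrt T.$$
In particular, the four cases of Lemma 1 have these minimax regrets:

| Dependency | $\mathcal R_T^*$ |
|---|---|
| Any matrix with window $S$ | between $c\,dL\sqrt{T/S}$ and $C\,dL\sqrt T$ |
| Equal weights | $\Theta\big(dL\sqrt{T\min\{1,(\log T)/S\}}\big)$ |
| Nonnegative nonincreasing weights | $dL\sqrt T\,\lVert w\rVert_2/\lVert w\rVert_1$, within a factor $O(\log^4T)$ |
| The signed weights of Lemma 1(d) | $\Theta(dL\sqrt T)$ |

Thus the nearest-neighbor model $S=2$ always has rate $dL\sqrt T$. Equal weights with $S=L$ give $d\sqrt{LT\log T}$, until the horizon becomes exponential in $L$. For $w_i=(i+1)^{-\alpha}$ with $\alpha\ge0$, the exponent of $L$ is $\min\{1,\max\{1/2,\alpha\}\}$.

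The bounds of Shidani et al. depend on the link through the ratio of its largest and smallest derivatives. A bounded ratio is not enough to preserve our improvement.

**Theorem 4.** Let $d=1$, let $L$ be even, and take equal weights with $S=L$. Let $f(z)=z-z^2/2$ on $[-1/2,1/2]$, extended by its tangent lines, so that $1/2\le f'\le3/2$. If $T\ge(17L)^4$, there is a catalog of four items on which every learner has worst-case regret at least $L\sqrt T/96$.

With the identity link, Theorem 1 and Lemma 1(b) give $O(\sqrt{LT\log T}+L^3\log T)$ on the same catalog. Theorems 2–4 are proved in Appendix C.

## 6 Conclusion

Known dependencies between positions can reduce the cost of learning a ranking by a polynomial factor. For equal weights we determined the reduction up to constants, and for nonnegative decreasing weights up to logarithms.

For a general matrix, our two bounds evaluate the index at different dimensions and scales, and we have not shown that these values are always comparable. The horizon thresholds are not optimized, and Theorem 2 allows exponentially large catalogs. We make no claim that the design step runs in polynomial time. The minimax rate for general nonlinear links remains open.

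## Appendix A: Dependency Index Proofs

We first apply the elliptical potential argument (see Abbasi-Yadkori et al., 2011) along the positions of a list.

**Lemma 3.** Let $m\le L$, and let $P_l,Q_l$, $l\in[m]$, have norm at most $\kappa$. Suppose that $\|(\mathbf 1\{j\le l\}P_lQ_j)_{l,j}\|\le\tau$, where $\tau\ge1$. Then
$$\sum_{j\le l}\|P_lQ_j\|_F^2\le4\tau^2d\Lambda. \tag{1}$$
If scalars $u_{lj}$ satisfy $\sum_{l\ge j}u_{lj}^2\le\mu^2$ for each $j$, then
$$\sum_l\big\|(u_{lj}P_lQ_j)_{j\le l}\big\|_*\le2\tau\mu d\Lambda. \tag{2}$$

*Proof.* Put $\epsilon=1/(L\kappa^2)$ and
$$E_l=\epsilon I+\sum_{i\ge l}P_i^\top P_i,\qquad F_l=\epsilon I+\sum_{j\le l}Q_jQ_j^\top.$$
Stack the $P_i$, $i\ge l$, vertically into $P$. Stack the $Q_j$, $j\le l$, horizontally into $Q$. Then $PQ$ is a submatrix of the triangular matrix, and $\sqrt\epsilon P,\sqrt\epsilon Q$ have norm at most one. Therefore
$$\|E_l^{1/2}F_l^{1/2}\|=\left\|\begin{pmatrix}\epsilon I&\sqrt\epsilon Q\\ \sqrt\epsilon P&PQ\end{pmatrix}\right\|\le2\tau.$$
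For $X\succeq Y\succ0$, we have $\operatorname{tr}(X^{-1}(X-Y))\le\log\det X-\log\det Y$. Telescoping gives
$$\sum_l\|P_lE_l^{-1/2}\|_F^2\le d\Lambda,\qquad\sum_j\|F_j^{-1/2}Q_j\|_F^2\le d\Lambda.$$
Also, $\|P_lF_l^{1/2}\|_F\le2\tau\|P_lE_l^{-1/2}\|_F$. Since $\sum_{j\le l}\|P_lQ_j\|_F^2\le\|P_lF_l^{1/2}\|_F^2$ for each $l$, this proves (1).

Using $\|XY\|_*\le\|X\|_F\|Y\|_F$ and $F_l\succeq F_j$, the $l$-th term of (2) is at most
$$2\tau\|P_lE_l^{-1/2}\|_F\Big(\sum_{j\le l}u_{lj}^2\|F_j^{-1/2}Q_j\|_F^2\Big)^{1/2}.$$
Cauchy–Schwarz over $l$ proves (2). ∎

### A.1 Proof of Lemma 1

**Lower bounds.** It suffices to take $d=1$. Let $W_l$ denote the $l$-th row of $W$.

For (a), take $Q_j=1$ and $P_l=1/(\sqrt S\|W_l\|)$. Rows in the same residue class modulo $S$ have disjoint supports. Each class therefore contributes at most $I/S$ to $B^\top B$. Hence $\|B\|\le1$, and the row norms sum to $L/\sqrt S$.

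For (c) and (d), take $Q_j=1$ and $P_l=1/\|W\|$. When $|w_i|$ is nonincreasing, $\|W_l\|\ge\sqrt{l/L}\,\|w\|_2$. Thus
$$\rho_1\ge\frac{L\|w\|_2}{2\|W\|},\qquad \|W\|\le\max_{|z|=1}\Big|\sum_iw_iz^i\Big|\le\|w\|_1.$$
This gives the lower bound in (c). When $S$ is a power of two, the Rudin–Shapiro signs have $w_0=1$ and $|\sum_{i<S}w_iz^i|\le\sqrt{2S}$ on the unit circle (Rudin, 1959). This gives (d).

For (b), let $m=\min\{S,\lfloor\log_2\kappa\rfloor\}$ and $b=\lfloor S/m\rfloor\ge S/(2m)$. Divide the positions into consecutive groups of size $S$, and use only the complete odd-numbered groups. There are at least $L/(3S)$ of them, and $W$ has no entries between them.

In each used group, take $m$ consecutive runs of length $b$. On run $k$, set $P_l=2^{-k-1}/b$ and $Q_l=2^k$. Set all other scalings to zero. The matrix $B$ is nonnegative with row and column sums at most one, so $\|B\|\le1$. The $i$-th row of a run has norm at least $\sqrt i/(2b)$. Each run therefore contributes at least $\sqrt b/4$, and $\rho_1\ge cL\sqrt{m/S}$.

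**Upper bound in (b).** Divide the positions into groups of size $s$, padding with zero matrices if needed. The band $0\le l-j<s$ consists of one triangle within each group and one between each pair of adjacent groups. There are at most $4L/s$ triangles. Each is a submatrix of the band matrix and has the form in Lemma 3, after reversing its rows and columns if necessary.

For a feasible $B$, take $s=S$ and $\tau=1$. Then (1) gives $\|B\|_F^2\le16dL\Lambda/S$. The claim follows from $\sum_l\|B_l\|_*\le\sqrt{dL}\,\|B\|_F$.

**Upper bound in (c).** Fix a feasible scaling. For a sequence $u$ that vanishes at negative indices, define
$$B^u=(u_{l-j}P_lQ_j)_{l,j},\qquad\Phi(u)=\sum_l\|B^u_l\|_*.$$
The function $\Phi$ is subadditive, and $\|B^w\|\le1$.

Keeping only an interval of block diagonals increases the operator norm by at most a factor $C\log(2L)$. Indeed, this operation integrates conjugations by $\operatorname{diag}(e^{\mathrm i lt}I)$ against a shifted Dirichlet kernel, whose $L^1$ norm is $O(\log 2L)$.

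If $w_{s-1}>0$, the sequence $w_{s-1}/w_i$ is nondecreasing on $[0,s)$ and ends at one. It is therefore a convex combination of indicators of intervals $[k,s)$. Consequently,
$$\|B^{\mathbf 1_{[0,s)}}\|\le C\Lambda/w_{s-1}.$$
Applying (2) to the triangles of this band gives, for every $u$ supported on $[0,s)$,
$$\Phi(u)\le C\Lambda^2dL\,\frac{\|u\|_2}{s\,w_{s-1}}. \tag{3}$$

Choose $s$ to maximize $M=sw_{s-1}$, so that $\|w\|_1\le M\log(eL)$. Let $s_k=\#\{i:w_i\ge2^{-k}w_{s-1}\}\ge s$. Let $u^0$ be the restriction of $w$ to $[0,s_0)$, and let $u^k$ be its restriction to $[s_{k-1},s_k)$. Then
$$\frac{\|u^0\|_2}{s_0w_{s_0-1}}\le\frac{\|w\|_2}M,\qquad \frac{\|u^k\|_2}{s_kw_{s_k-1}}\le\frac2{\sqrt{s_k}}\le\frac{2\|w\|_2}M\quad(k\ge1).$$
Apply (3) to each piece with $k\le\lceil\log_2(L^2\kappa^2)\rceil$. The remaining weights are at most $1/(L^2\kappa^2)$, so they contribute at most $d$ to $\Phi(w)$. Summing the $O(\Lambda)$ pieces proves (c). ∎

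## Appendix B: RankDesign Proofs

### B.1 Proof of Lemma 2

The objective $J=J_{\psi,n}$ is continuous and depends on $\pi$ through $1+Ld(d+1)/2$ linear functionals. Compactness and Carathéodory's theorem give a minimizer with the stated support. Fix a minimizer $\pi$, and write $\rho=\rho_d(W,2N^2n)$.

**Step 1: smoothing.** Let $h_0(z)=\max_{v\in\mathcal V}\langle z,v\rangle$, so that $h(\psi)=\sum_jh_0(\psi_j)$. The covariance of $\zeta_j$ is
$$\Gamma_j=\sum_lW_{lj}^2\Sigma_l\succeq\Sigma_j\succ0.$$
Let $H_j\succeq0$ be the Hessian at $\psi_j$ of the smooth convex function $z\mapsto\mathbb Eh_0(z+\zeta_j)$. By the heat equation, the gradient of $\mathbb Eh_0(\psi_j+\zeta_j)$ with respect to $\Gamma_j$ is $H_j/2$. Gaussian integration by parts gives
$$\mathbb E\big[\nabla h_0(\psi_j+\zeta_j)\zeta_j^\top\big]=H_j\Gamma_j. \tag{4}$$
Define
$$G_l=\sum_jW_{lj}^2H_j,\qquad P_l=G_l^{1/2}\Sigma_l,\qquad K_j=H_j^{1/2}\Gamma_jH_j^{1/2},$$
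and let $R=\sum_j\operatorname{tr}K_j=\sum_l\operatorname{tr}(G_l\Sigma_l)$.

We have $I/(2nN^2)\preceq\Sigma_l\preceq LI$. Since $\|\nabla h_0\|\le1$, equation (4) yields
$$\|H_j\|\le\|\Gamma_j^{-1/2}\|\le N\sqrt{2n}.$$
Using $\sum_jW_{lj}^2\le N^2/L$, we also get $\|P_l\|^2\le N^4\sqrt{2n}$.

**Step 2: comparison with any coupling.** Let $\zeta'$ be any Gaussian vector with marginals $\zeta_j'\sim\mathcal N(0,\Gamma_j)$. Let $a'$ maximize $\langle\psi+\zeta',a\rangle$, and let $\pi'$ be its law. Almost surely, $a'^j=\nabla h_0(\psi_j+\zeta'_j)$. Since $h$ is a sum over positions, (4) gives
$$\Delta_\psi(\pi')+\mathbb Eh(\psi+\zeta)-h(\psi)=\mathbb E\langle\zeta',a'\rangle=R. \tag{5}$$
In particular, the cost of $\pi'$ is the same for every coupling.

The derivative of $J$ from $\pi$ toward $\pi'$ is nonnegative:
$$\Delta_\psi(\pi')-\Delta_\psi(\pi)-\frac n2\sum_l\operatorname{tr}\Big(G_l\Sigma_l\big(M_l(\pi')-M_l(\pi)\big)\Sigma_l\Big)\ge0.$$
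Combine this with (5) and $n\Sigma_lM_l(\pi)\Sigma_l\preceq\Sigma_l$. We obtain
$$J(\pi)+\frac n2\sum_l\mathbb E\|P_lx^l(a')\|^2\le\frac32R. \tag{6}$$
If $R=0$, the lemma follows. Assume from now on that $R>0$.

**Step 3: choosing the coupling.** Let $U\succeq0$ be any block matrix with diagonal blocks $K_j$, and draw $u\sim\mathcal N(0,U)$. Given $u$, independently draw each $\zeta_j'$ from the law of $\zeta_j$ conditioned on $H_j^{1/2}\zeta_j=u_j$. This is a Gaussian coupling of the kind used in Step 2.

By Gaussian integration by parts, every coordinate of $a'^j-H_j\zeta'_j$ is orthogonal in $L^2$ to every coordinate of $\zeta'$. Moreover, $H_j\zeta'_j=H_j^{1/2}u_j$. With $A=(W_{lj}P_lH_j^{1/2})_{l,j}$, Pythagoras and (6) give
$$\operatorname{tr}(A^\top AU)=\mathbb E\|Au\|^2\le\sum_l\mathbb E\|P_lx^l(a')\|^2\le3R/n.$$
Semidefinite duality states that
$$\max_{U\succeq0,\ U_{jj}=K_j}\operatorname{tr}(A^\top AU)=\inf_{\operatorname{diag}(Y_1,\dots,Y_L)\succeq A^\top A}\ \sum_j\operatorname{tr}(K_jY_j).$$
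There is no duality gap because the problem on the right is strictly feasible. Choose a feasible point of value at most $3.5R/n$, and add $I/(2n)$ to each block. The resulting matrices satisfy
$$\operatorname{diag}(Y_j)\succeq A^\top A,\qquad Y_j\succeq I/(2n),\qquad\sum_j\operatorname{tr}(K_jY_j)\le4R/n. \tag{7}$$

**Step 4: the dual point gives a scaling.** Put $Q_j=H_j^{1/2}Y_j^{-1/2}$ and $B=(W_{lj}P_lQ_j)_{l,j}$. By (7), $\|B\|\le1$. By (7) and Step 1, all $P_l,Q_j$ have norm at most $2N^2n$. Hence $\sum_l\|B_l\|_*\le\rho$.

Consider the block row $O_l=(W_{lj}G_l^{-1/2}H_j^{1/2})_j$, where the inverse is taken on the range of $G_l$. The matrix $O_lO_l^\top$ is a projection, so $\|O_l\|\le1$. When $W_{lj}\ne0$, the range of $H_j$ lies in that of $G_l$. It follows that
$$\rho\ge\sum_l\operatorname{tr}(B_lO_l^\top)=\sum_{l,j}W_{lj}^2\operatorname{tr}\big(\Sigma_lH_j^{1/2}Y_j^{-1/2}H_j^{1/2}\big)=\sum_j\operatorname{tr}(K_jY_j^{-1/2}).$$
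Apply Hölder's inequality to the diagonal entries of the $K_j$ in eigenbases of the $Y_j$:
$$R\le\Big(\sum_j\operatorname{tr}K_jY_j^{-1/2}\Big)^{2/3}\Big(\sum_j\operatorname{tr}K_jY_j\Big)^{1/3}\le\rho^{2/3}(4R/n)^{1/3}.$$
Thus $R\le2\rho/\sqrt n$, and (6) gives $J(\pi)\le3\rho/\sqrt n$. ∎

### B.2 Proof of Theorem 1

We need a comparison between the estimation error and a Gaussian vector. Gopalan (2027) proves a single-position version.

**Lemma 4.** Condition on the history before a phase, and let $\xi$ be the Gaussian vector associated with its design. For every even convex Lipschitz function $\varphi$,
$$\mathbb E\varphi(\hat\theta-\theta)\le\mathbb E\varphi(14\xi).$$

*Proof.* Let $g$ be standard normal, and let $\eta$ be centered and $1$-subgaussian. For $t\ge0$,
$$\mathbb E(\pm\eta-t)_+\le\int_t^\infty e^{-s^2/2}ds\le\sqrt{\pi/2}\,e^{-t^2/2},$$
whereas
$$\mathbb E(7g-t)_+=\frac7{\sqrt{2\pi}}\int_0^\infty se^{-(s+t/7)^2/2}ds\ge\frac7{2\sqrt{2\pi}}e^{-t^2/49}.$$
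The second bound exceeds the first. Every convex function on $\mathbb R$ is an affine function plus a nonnegative mixture of these hinge functions. Replacing $\eta$ by $7g$ therefore cannot decrease a convex expectation.

Write $\hat\theta-\theta=z+b$, where
$$z^l=V_l^{-1}\sum_tx^l(a_t)\eta_t^l,\qquad b^l=-V_l^{-1}\theta^l/L.$$
Replace the independent noise variables by Gaussians one at a time. Since $V_l^{-1}\preceq\Sigma_l$, and convex expectations of centered Gaussians are monotone in the covariance, we get $\mathbb E\varphi(2z)\le\mathbb E\varphi(14\xi)$.

Next, $\sum_l(b^l)^\top V_lb^l\le1$, so $bb^\top\preceq\operatorname{Cov}(\xi)$. Evenness and Jensen's inequality give
$$\varphi(2b)\le\mathbb E\varphi\big(2\sqrt{\pi/2}\,gb\big)\le\mathbb E\varphi(14\xi).$$
The lemma follows from $\varphi(z+b)\le\frac12\varphi(2z)+\frac12\varphi(2b)$. ∎

*Proof of Theorem 1.* Only phases with $2^k\le T$ can start. We may complete all of them, since doing so only adds regret. Put $\rho=\rho_d(W,2N^2T)$ and
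$$D(y)=h(\psi+y)+h(\psi-y)-2h(\psi).$$
This function is even and convex, with $D(0)=0$. Define
$$y_k=\hat\psi_k-\psi,\qquad e_k=\mathbb ED(2y_k),\qquad\epsilon_k=168\rho\,2^{-k/2}.$$
Then $e_0=h(\psi)+h(-\psi)$ is the largest gap, and $e_0\le2L^2\max_{l,j}|W_{lj}|$.

Condition on the history before phase $k$. Lemma 2 and the homogeneity of $h$ give
$$\Delta_{\hat\psi_k}(\pi_k)+\mathbb Eh(\hat\psi_k+56\zeta)-h(\hat\psi_k)\le\epsilon_k. \tag{8}$$
The point $\psi+28\zeta$ is the midpoint of $\hat\psi_k+56\zeta$ and $\psi-y_k$. By the symmetry of $\zeta$, convexity and (8),
$$\mathbb ED(28\zeta)\le\epsilon_k+D(y_k)\le\epsilon_k+\tfrac12D(2y_k).$$
Lemma 4 with $\varphi=D(2W^\top\cdot)$ now gives $e_{k+1}\le\epsilon_k+e_k/2$. Since $3.5\sqrt2<5$, induction yields
$$e_k\le5\epsilon_k+2^{-k}e_0.$$

For every list $a$ and vector $y$,
$$\Delta_\psi(a)-2\Delta_{\psi+y}(a)\le h(\psi)-2h(\psi+y)+h(\psi+2y)\le D(2y).$$
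The last step uses $3h(\psi)\le2h(\psi+y)+h(\psi-2y)$. Hence $\mathbb E\Delta_\psi(\pi_k)\le2\epsilon_k+e_k$.

Rounding adds at most $3d^2L$ rounds to a phase. The expected regret of phase $k$ is therefore at most
$$7\cdot2^k\epsilon_k+(3d^2L+1)e_0\le1176\rho\,2^{k/2}+8N^3.$$
Summing over $k\le\log_2T$ proves the theorem. ∎

## Appendix C: Lower Bound Proofs

Both constructions use standard Gaussian noise and a prior given by independent uniform signs. Suppose that flipping sign $i$ changes the vector of mean rewards of $a_t$ by $\mu_t$. Let $\mathrm{TV}_i$ be the total variation distance between the laws of the full history $\mathcal H$ under the two values of that sign. Convexity, Pinsker's inequality and the chain rule for relative entropy give the usual Assouad bound
$$\mathrm{TV}_i\le\frac12\Big(\sum_t\mathbb E\|\mu_t\|^2\Big)^{1/2}. \tag{9}$$
All expectations in this appendix include the prior.

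### C.1 Proof of Theorem 2

**The prior.** Take a scaling $B$ attaining $\rho=\rho_{d-2}(W,\kappa)\ge1$. By multiplying each $P_l$ on the left by an orthogonal matrix, we may assume that the rows within each $B_l$ are orthogonal.

Let $s_i$ be the norm of the $i$-th scalar row of $B$. Set $\mathcal I=\{i:s_i\ge1/(2N)\}$. There are at most $N$ rows, so
$$\bar\rho:=\sum_{i\in\mathcal I}s_i\ge\rho-\tfrac12\ge\rho/2.$$
For $i\in\mathcal I$, draw $\beta_i=\pm\sigma_i$ independently and uniformly, where $\sigma_i^2=1/(8s_i\sqrt T)$. Set $\beta_i=0$ otherwise. Write $\beta^l$ for the block of $\beta$ at position $l$.

Define $\epsilon=NT^{-1/4}$ and $\nu=\kappa^4N^3\epsilon^2$. Then
$$\|B^\top\beta\|\le\|\beta\|\le\epsilon,\qquad\epsilon^2\le\nu\le2^{-11}N^{-6}.$$

**The catalog.** The two extra coordinates will make each position prefer its own type of item. Choose $\phi^L,\dots,\phi^1\in\mathbb R^2$, in this order, each of norm at most $1/2$. We require $p_j=\sum_lW_{lj}\phi^l$ to have distance at least $1/(4L)$ from the origin and from each line $\mathbb Rp_k$ with $k>j$.

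This is possible because $W_{jj}=1$. The forbidden values of $\phi^j$ lie in at most $L$ strips of width $1/(2L)$. These cover area at most $1/2$ of a disc of area $\pi/4$.

Put $\bar p_j=p_j/\|p_j\|$. Since $\|p_j\|\le N$, the angle between any two of these directions has sine at least $1/(4LN)$. Thus
$$\langle\bar p_j,\bar p_k\rangle\le1-\frac1{32L^2N^2}\qquad(j\ne k). \tag{10}$$
For every possible value $u$ of the block $(B^\top\beta)_j$, include the following item of *type $j$*:
$$v_j(u)=\left(Q_ju,\ \Big(\frac1{2N}-\frac{\|u\|^2}{2\|p_j\|}\Big)\bar p_j\right).$$
Set $\theta^l=(P_l^\top\beta^l,\phi^l)$. The coefficient of $\bar p_j$ lies in $(0,1/(2N)]$, and $\kappa\epsilon\le1/2$. Hence Assumption 1 holds.

**Gaps and information.** Let $y^l(a)$ be $P_l$ applied to the first $d-2$ coordinates of $x^l(a)$. Every list satisfies $\|y(a)\|^2\le\nu$. The mean reward at position $l$ is $\langle\beta^l,y^l(a)\rangle$ plus a known term of absolute value at most $1/4$. In particular, it lies in $[-1,1]$.

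Let $m_0=\sum_j\|p_j\|/(2N)$. Call a list *matched* if $a^j=v_j(u_j)$ for every $j$, and write $u(a)=(u_j)_j$. For such a list, $y(a)=Bu(a)$, and the total mean reward is
$$m_0+\langle\beta,Bu(a)\rangle-\tfrac12\|u(a)\|^2.$$
This is maximized at $u(a)=B^\top\beta$, which is available in the catalog. The maximum is at least $m_0$.

By (10), an unmatched list has total mean reward at most $m_0-2^{-8}N^{-6}+\nu$. Its gap is therefore at least $\nu$. Set $u(a)=0$ for unmatched lists. In both cases,
$$\Delta_\psi(a)\ge\tfrac12\|u(a)-B^\top\beta\|^2,\qquad\|y(a)\|^2\le2\|B^\top\beta\|^2+4\Delta_\psi(a). \tag{11}$$

**The regret.** Let $\bar{\mathcal R}$ be a learner's Bayesian regret. We may assume $\bar{\mathcal R}\le\bar\rho\sqrt T/8$, since otherwise the claim already holds. Put $I_i=\sum_t\mathbb Ey_i(a_t)^2$. Since $T\,\mathbb E\|B^\top\beta\|^2=\bar\rho\sqrt T/8$, inequality (11) gives $\sum_iI_i\le\bar\rho\sqrt T$.

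By (9), $\mathrm{TV}_i\le\sigma_i\sqrt{I_i}$. Cauchy–Schwarz then gives
$$\sum_{i\in\mathcal I}s_i\mathrm{TV}_i\le\Big(\frac{\bar\rho}{8\sqrt T}\Big)^{1/2}\big(\bar\rho\sqrt T\big)^{1/2}\le\bar\rho/2.$$
The posterior mean $m_i$ of $\beta_i/\sigma_i$ satisfies $\mathbb Em_i^2\le\mathbb E|m_i|=\mathrm{TV}_i$. Thus
$$\mathbb E\operatorname{Var}(\beta_i\mid\mathcal H)\ge\sigma_i^2(1-\mathrm{TV}_i).$$

The likelihood factors over positions, so the blocks $\beta^l$ remain independent under the posterior. Within each block, the rows of $B$ are orthogonal. All cross terms therefore vanish in
$$\operatorname{tr}\operatorname{Cov}(B^\top\beta\mid\mathcal H)=\sum_{i\in\mathcal I}s_i^2\operatorname{Var}(\beta_i\mid\mathcal H).$$
Since $u(a_t)$ is determined by $\mathcal H$, the first inequality in (11) yields
$$\bar{\mathcal R}\ge\frac T2\sum_{i\in\mathcal I}s_i^2\sigma_i^2(1-\mathrm{TV}_i)=\frac{\sqrt T}{16}\sum_{i\in\mathcal I}s_i(1-\mathrm{TV}_i)\ge\frac{\rho\sqrt T}{64}.\qquad∎$$

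### C.2 Proof of Theorem 3

Apply Theorem 2 with $\kappa=T^{1/16}\ge2$. In Theorem 1, we have $2N^2T\le T^2$ and $N^3\log(2T)\le C\sqrt T$. The additive term is absorbed because $\rho_d\ge1$. The table follows from Lemma 1, using $\rho_d\le dL$, $d-2\ge d/3$ and $\Lambda=O(\log T)$. ∎

### C.3 Proof of Theorem 4

Let $\epsilon=1/(4L)$ and $\mathcal V=\{-\epsilon,0,\epsilon,2\epsilon\}$. Put $\delta=1/(6\epsilon\sqrt T)$, so that $\delta\le\epsilon/100$. For $i\le L/2$, set
$$\theta^{2i-1}=\tfrac12+\beta_i,\qquad\theta^{2i}=-\tfrac12,$$
with independent uniform $\beta_i=\pm\delta$. Every argument of $f$ then lies in $[-1/2,1/2]$.

For the $i$-th pair of positions, write $z=x^{2i-1}(a)\in\epsilon\mathbb Z$ and $u=a^{2i}$. The mean reward of the pair is
$$\Big[-\frac u2-\frac{z^2+(z+u)^2}8\Big]+\beta_iz\Big(1-\frac{(1+\beta_i)z}2\Big).$$
The bracket has the same value at $(z,u)=(0,-\epsilon)$ and $(\epsilon,-\epsilon)$. At every other point, it is smaller by at least $(z^2+\epsilon^2)/10$. Indeed, the loss is $z(z-\epsilon)/4$ if $u=-\epsilon$, and at least $\epsilon/2+(z^2-\epsilon^2)/8$ if $u\ge0$.

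The factor multiplying $\beta_iz$ lies in $[1/2,3/2]$. Hence the best pair is $(\epsilon,-\epsilon)$ when $\beta_i>0$ and $(0,-\epsilon)$ otherwise. Every point other than these two has gap at least $(z^2+\epsilon^2)/20$. Writing $\Delta_i$ for the gap of the pair, we conclude that
$$z^2\le\epsilon^2+20\Delta_i,\qquad \Delta_i\ge\delta\epsilon/2\ \text{ whenever the pair is suboptimal.}$$

All pairs can be optimal at once. The first item is $0$ or $\epsilon$, and passing from one optimal pair to the next requires an item in $\{0,\epsilon,2\epsilon\}$. The Bayesian regret is therefore $\sum_iR_i$, where $R_i=\mathbb E\sum_t\Delta_i(a_t)$.

If $R_i>T\epsilon^2/20$, then $R_i\ge T\delta\epsilon/8$. Otherwise, since flipping $\beta_i$ changes one mean by at most $3\delta|z|$, inequality (9) gives
$$\mathrm{TV}_i\le\tfrac32\delta\sqrt{2T\epsilon^2}\le\tfrac12.$$
The pair is then suboptimal with probability at least $1/4$ in every round. Again $R_i\ge T\delta\epsilon/8=\sqrt T/48$. Summing over the $L/2$ pairs proves the theorem. ∎
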